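# Learning $Q^*$ under Timed Reward Corruption: The Exact Price of an Adversary's Reaction Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal $Q$-function from one Markov trajectory when an adversary may corrupt an $\varepsilon$-fraction of the rewards and chooses *when* to do so, watching the trajectory with a lag of $d$ steps. For every finite MDP with an ergodic behavior policy, every lag and every $\varepsilon$, we determine the large-sample minimax error exactly. For small $\varepsilon$ it equals $(1+o(1))\,\sigma\sqrt{\varepsilon C_d}/(1-\gamma)$. Here $\sigma^2$ bounds the reward variance, and $C_d$ is a concentrability coefficient computed after optimally rerouting the stationary distribution along paths of length $d$. In particular, the adversary loses all advantage over independent Huber contamination once every state-action pair can reach every other in exactly $d$ steps, however slowly the chain mixes. We also give a polynomial-time algorithm and a finite-time lower bound, both governed by the same instance-dependent quantity.

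## 1 Introduction

In asynchronous reinforcement learning (RL), some state-action pairs are seen far less often than others, and one expects an attacker to exploit this. Maity and Mitra (2025) analyzed $Q$-learning when each reward is corrupted independently with probability $\varepsilon$. Their bound has a corruption term of order $\sigma\sqrt{\varepsilon}/(\lambda_{\min}(1-\gamma))$, where $\lambda_{\min}$ is the smallest visitation probability. They attributed the factor $1/\lambda_{\min}$ to poisoning of the least-visited pair. They later removed this factor (Maity and Mitra, 2026), matching their lower bound up to a constant.

In that model, the attacker cannot aim at a rare pair, because a coin decides when it acts. We ask what happens when the attacker controls the coin, but needs $d$ steps to act on what it sees. *How much is the ability to time an attack worth, and how slow must the attacker be for it to be worth nothing?*

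A natural guess is that $d$ must exceed the mixing time, so that the trajectory becomes unpredictable. This guess is wrong. Consider a rare state that the chain, once there, seldom leaves. An attacker who strikes right after each visit forges almost every reward recorded at that state, and no trimmed mean of those rewards survives. But the *first* reward of each sojourn could not be foreseen, and the learner can tell which rewards came first. Our contributions turn this observation into a general theory.

- **Exact Error Floor.** Theorem 3 gives the limit of the minimax error for every MDP, lag and budget, with no unspecified constant. Corollary 1 derives a closed form for small $\varepsilon$ and the exact breakdown point. The lag enters only through the *support* of the $d$-step kernel.

- **Algorithm and Finite-Time Rates.** Our algorithm, `Witness-Q`, groups rewards by what the attacker saw when it had to commit. It then solves a convex program to decide which groups to trust. It needs neither $\varepsilon$, nor $\lambda_{\min}$, nor the mixing time (Theorem 1).

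- **Fundamental Lower Bound.** Theorem 2 holds for each fixed MDP. It matches the reward term of Theorem 1 up to constants in the error and the budget, and a polynomial factor in the sample size $T$. On a ring, the two bounds give a sharp and unusually slow rate, $(\log T)^{-1/4}$ (Theorem 5).

- **Unknown Lag.** A learner can adapt to an unknown lag or to an unknown budget, but not to both (Theorem 4).

**Related Work.** The closest results are the two papers above. They concern independent corruption times and determine the error up to a constant. Maity and Mitra (2024) let the attacker choose its times, but under synchronous sampling, where no pair is rare. Zhang et al. (2022) let it edit an offline data set after inspecting it, and their lower bound attacks the least-visited pair.

In bandits, corrupting before seeing the action is known to be weaker than corrupting after (Liu et al., 2024). Lagged jammers appear in coding theory (Dey et al., 2010). We know of no earlier analysis of a lagged attacker for value estimation on a Markov trajectory.

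Several of our tools are borrowed. Bounding a contaminated mean by its identified set goes back to Horowitz and Manski (1995), and the lagged pair acts like an instrument in the sense of Manski (1990). We also use moduli of continuity (Donoho and Liu, 1991), resilience (Steinhardt et al., 2018) and the selection rule of Lepski (1990). The duality behind Corollary 1 is of the kind studied by Obozinski and Bach (2012).

## 2 Background and Problem Formulation

Consider an MDP with finite spaces $\mathcal S,\mathcal A$, transition kernel $P$ and discount factor $\gamma$. Write $\mathcal X=\mathcal S\times\mathcal A$, $n=|\mathcal X|$ and $H=1/(1-\gamma)$. The reward law at $x\in\mathcal X$ has mean $R(x)\in[-\bar R,\bar R]$ and variance at most $\sigma^2$. The bounds $\bar R\ge\sigma>0$ are known.

For $v\in\mathbb R^{\mathcal X}$, let $Q[v]$ be the optimal $Q$-function for mean rewards $v$, so that $Q^*=Q[R]$. Let $\mathcal O$ be the set of normalized discounted occupancy measures, over all initial pairs and deterministic stationary policies. Define
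$$\|v\|_Q:=H\max_{\rho\in\mathcal O}\langle\rho,|v|\rangle=\big\|Q[\,|v|\,]\big\|_\infty .$$
Each entry of $Q[v]$ is a maximum of terms $H\langle\rho,v\rangle$. Hence
$$\|Q[v]-Q[v']\|_\infty\le\|v-v'\|_Q. \tag{1}$$

A behavior policy $\mu$ with $\mu(a|s)>0$ generates a chain $x_t=(s_t,a_t)$ with transition matrix $M$. Given the trajectory, the rewards $r_t$ are drawn independently from their laws.

**Assumption 1.** The chain is irreducible, aperiodic and stationary.

We write $\lambda$ for its stationary law, $\lambda_{\min}=\min_x\lambda(x)$, and $\tau\ge1$ for its $1/4$-mixing time.

**Lagged Corruption Model.** Let $\mathcal F_t$ be generated by $(x_j)_{j\le t}$, $(r_j)_{j<t}$ and an independent random seed. The learner observes
$$y_t=(1-Y_t)\,r_t+Y_t\,z_t,\qquad Y_t\in\{0,1\}.$$
For an integer $d\ge0$, a *$(d,\varepsilon)$-adversary* is any choice of $(Y_t,z_t)$ such that
$$Y_t\text{ is }\mathcal F_{t-d}\text{-measurable},\qquad \sum_{t=0}^{T-1}Y_t\le\varepsilon T .$$
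Only the decision to attack is lagged. The values $z_t$ may depend on anything. Even for $d=0$, the decision precedes the draw of $r_t$. In the *Huber model*, the $Y_t$ are instead i.i.d. Bernoulli$(\varepsilon)$ and independent of the trajectory and the clean rewards.

**Problem 1.** Estimate $Q^*$ from $x_{-d},\dots,x_T$ and $y_0,\dots,y_{T-1}$. For fixed $(P,\mu,\gamma)$, determine the minimax error $E_T(d,\varepsilon)$. This is the infimum of all $\Delta$ for which some estimator satisfies $\mathbb P(\|\hat Q-Q^*\|_\infty>\Delta)\le1/4$ for all reward laws and all $(d,\varepsilon)$-adversaries.

The estimators in this definition may know $P$, $\mu$ and $\varepsilon$. Our algorithm will not.

**Challenges.** The rewards at a pair may be mostly forged even when $\varepsilon$ is tiny. The attacker also has a single budget for all pairs, and each attack threatens every pair that might occur $d$ steps later. The following quantity captures this coupling.

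Write $u\to x$ if $M^d(u,x)>0$, and let
$$\kappa(v):=\frac{v^2}{\sigma^2+2v^2}.$$
We will see that $\kappa(v)$ is exactly the contamination rate needed to confuse two means that are $2v$ apart. Define $\omega_d(\varepsilon,\eta)$ as the maximum of $\|v\|_Q$ over $v\in[0,\bar R]^{\mathcal X}$ and $\beta\in[0,\frac12]^{\mathcal X}$ subject to
$$\langle\lambda,\beta\rangle\le\varepsilon,\qquad \sum_{u,x}\lambda(u)M^d(u,x)\big(\kappa(v(x))-\beta(u)\big)_+\le\eta. \tag{2}$$
Here $\beta(u)$ is the rate of attack after seeing $u$, and $\eta$ bounds the rate at which evidence leaks to the learner. With no leakage, this becomes
$$\omega_d(\varepsilon):=\omega_d(\varepsilon,0)=\max\Big\{\|v\|_Q:\ v\in[0,\bar R]^{\mathcal X},\ \sum_u\lambda(u)\max_{x:\,u\to x}\kappa(v(x))\le\varepsilon\Big\}. \tag{3}$$

## 3 Robust Estimation of $Q^*$ with Witnesses

Fix $\delta\in(0,1)$, and set $L=\log(16(d+1)n^2T/\delta)$ and $K=(d+1)L$.

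**Idea 1: Stratify by What the Attacker Saw.** The *stratum* $(u,x)$ consists of the rewards $y_t$ with $x_{t-d}=u$ and $x_t=x$. Let $m_{ux}$ be its size and $m_u=\sum_xm_{ux}$. We call $u$ a *witness* for $x$ if $m_{ux}>0$.

For a data set $\mathcal D$, let $\mathtt{ROB}(\mathcal D)$ be the mean of a largest subset with empirical variance at most $9\sigma^2$. It suffices to search over runs of consecutive order statistics. Witness $u$ reports the value $\theta_{ux}$, obtained by applying $\mathtt{ROB}$ to stratum $(u,x)$, together with the width $w_{ux}=8\sqrt{K/m_{ux}}$.

**Idea 2: Cross-Examine the Witnesses.** If two witnesses disagree, one of them has been attacked. We look for the cheapest assignment of blame $b(u)\ge0$ that explains all disagreements:
$$\min_b\sum_um_u\,b(u)^2\quad\text{s.t.}\quad \min\Big\{1,\frac{|\theta_{ux}-\theta_{u'x}|}{5\sigma}\Big\}\le b(u)+w_{ux}+b(u')+w_{u'x}. \tag{4}$$
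There is one constraint for each $x$ and each two of its witnesses $u,u'$. This is a convex quadratic program, similar to the fractional relaxation of vertex cover.

**Algorithm 1 (`Witness-Q`).** Input: $d,\sigma,\bar R,\delta$.

1. Compute all $\theta_{ux}$ and a solution $\hat b$ of (4).
2. For each $x$, let $u_x$ be a witness minimizing $\hat b(u)+w_{ux}$, and let $h_x$ be the minimum value.
3. Apply $\mathtt{ROB}$ to all rewards observed at $x$, obtaining $\theta_x$. If $h_x<1/3$, project $\theta_x$ onto the interval with center $\theta_{u_xx}$ and radius $10\sigma h_x$. Clip the result to $[-\bar R,\bar R]$ and call it $\hat R(x)$.
4. Return the optimal $Q$-function $\hat Q$ for the rewards $\hat R$ and the empirical kernel $\hat P$.

Unvisited pairs are treated arbitrarily. The algorithm runs in polynomial time.

### 3.1 Main Results

**Theorem 1.** *Suppose Assumption 1 holds and $T\ge1200(\tau+d)L/\lambda_{\min}$.*

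*(a) Against any $(d,\varepsilon)$-adversary, with probability at least $1-\delta$,*
$$\|\hat Q-Q^*\|_\infty\le25\,\omega_d\Big(1500\,\varepsilon,\ \frac{4000\,n^2K}{T}\Big)+2\bar RH^2\sqrt{\frac{|\mathcal S|+L}{\lambda_{\min}T}} .$$

*(b) In the Huber model with $\varepsilon\le1/576$, with probability at least $1-\delta$,*
$$\|\hat Q-Q^*\|_\infty\le40\,\sigma H\sqrt\varepsilon+O\Big(\bar RH^2\sqrt{K/(\lambda_{\min}T)}\Big).$$

**Discussion of Theorem 1.** The second term in (a) is the cost of learning $P$, and is unaffected by the attack. Part (b) shows that guarding against timed attacks preserves the optimal corruption term of Maity and Mitra (2026) when attacks are not timed. We have not optimized the constants.

**Fundamental Lower Bound.** The same modulus limits every learner, on every MDP.

**Theorem 2.** *Under Assumption 1, for all $T$, $d$ and $\varepsilon>0$,*
$$E_T(d,\varepsilon)\ge\omega_d\Big(\frac\varepsilon8,\frac1{16T}\Big).$$

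In the limit, all the slack between the two bounds can be removed.

**Theorem 3 (Exact Floor).** *Under Assumption 1, for all $d$ and $\varepsilon>0$,*
$$\lim_{T\to\infty}E_T(d,\varepsilon)=\omega_d(\varepsilon).$$

To interpret this limit, let $\mathcal N_d$ be the set of distributions $\lambda\Pi$, where $\Pi$ is a stochastic matrix with $\Pi(u,x)=0$ unless $u\to x$. These are the distributions obtained by moving the stationary mass along paths of length $d$, however unlikely those paths are. With the convention $0/0=0$, define
$$C_d:=\max_{\rho\in\mathcal O}\ \min_{\nu\in\mathcal N_d}\ \sum_x\frac{\rho(x)^2}{\nu(x)},\qquad \lambda_d:=\min_x\sum_{u:\,u\to x}\lambda(u).$$

**Corollary 1.** *The coefficient $C_d$ is non-increasing in $d$, and $1\le C_d\le1/\lambda_d$. Moreover:*

*(i) If $\varepsilon<\lambda_d/2$, then*
$$\frac{\sigma\sqrt{\varepsilon C_d}}{1-\gamma}\le\omega_d(\varepsilon)\le\frac{\sigma\sqrt{\varepsilon C_d}}{1-\gamma}\cdot\frac1{\sqrt{1-2\varepsilon/\lambda_d}} .$$

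*(ii) If $\varepsilon\ge\lambda_d/2$, then $\omega_d(\varepsilon)\ge\bar R$. Thus the breakdown point is exactly $\lambda_d/2$.*

*(iii) If all entries of $M^d$ are positive and $\varepsilon<1/2$, then*
$$\omega_d(\varepsilon)=\frac1{1-\gamma}\min\Big\{\bar R,\ \sigma\sqrt{\frac{\varepsilon}{1-2\varepsilon}}\Big\}.$$
*This value is also the limiting minimax error in the Huber model.*

**Main Takeaway.** For $d=0$ we have $\mathcal N_0=\{\lambda\}$, so $C_0$ is the usual $\chi^2$-concentrability coefficient. It equals $1/\lambda_{\min}$ when some policy can remain at the rarest pair forever. Poisoning rare pairs is therefore a real threat from an attacker with no lag, and for small $\varepsilon$ its worst-case price is $1/\sqrt{\lambda_{\min}}$.

A lag of $d$ makes the learner as robust as if it could steer the chain for $d$ steps, although it only watches. By Wielandt's theorem, case (iii) applies whenever $d\ge(|\mathcal S|-1)^2+2$, regardless of the mixing time. Small transition probabilities cost samples, as (2) shows.

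**Proof Sketch of Theorem 1.** The attacker commits before it knows $x_t$. Hence all strata that share a witness $u$ are corrupted at about the same rate. These rates give a feasible point of (4), so $\hat b$ is cheap. A large error at $x$ then forces every witness of $x$ to be attacked, blamed or poorly sampled. This is the constraint (2).

**Proof Sketch of Theorems 2 and 3.** For the lower bounds, we use two reward laws with rare spikes in opposite directions. In each case the attacker supplies the missing spike. For the exact upper bound, we average the attack rates of any two explanations of the data. Half the difference of their reward vectors is then nearly feasible in (3).

## 4 Lag-Agnostic Robust Estimation

`Witness-Q` uses $d$ but not $\varepsilon$. Suppose now that we know $\varepsilon$ and only an upper bound $D$ on $d$, and that we observe the chain from time $-D$. Define $L$ and $K$ with $D$ in place of $d$, and make two changes.

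**Modification 1.** Form the strata for every lag $\ell\le D$. A witness is now a pair $(\ell,u)$.

**Modification 2.** For $k\le D$, impose the constraints of (4) between all witnesses of lag at most $k$. Also require $\sum_um_{(\ell,u)}\,b(\ell,u)^2\le25\varepsilon T$ for each $\ell\le k$. Take the largest $k$ for which this system is feasible, and run Steps 2–4 with any solution $\hat b$ and these witnesses.

**Theorem 4.** *(a) Suppose $T\ge1200(\tau+D)L/\lambda_{\min}$. For every $d\le D$, the modified algorithm satisfies the guarantee of Theorem 1(a).*

*(b) For every $\gamma$ and $\varepsilon\in(0,1/8]$, there are a two-state MDP and $\varepsilon'>0$ with the following properties. Both $\omega_1(\varepsilon)$ and $\omega_0(\varepsilon')$ are at most $2\sigma H\sqrt\varepsilon$. Yet every estimator errs by at least $\sigma H/4$, with probability at least $1/2-o(1)$, against either a $(1,\varepsilon)$-adversary or a $(0,\varepsilon')$-adversary.*

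**Main Takeaway.** A slow attacker with a large budget can imitate a fast attacker with a small one. Some prior knowledge of the threat is therefore necessary.

### 4.1 Sharp Finite-Time Rates on a Ring

Let $\mathcal S=\mathbb Z_N$ and $\mathcal A=\{-1,0,1\}$. Action $a$ moves $s$ to $s+a$, the behavior policy is uniform, and $\bar R=\sigma$.

**Theorem 5.** *There is a universal constant $c_0$ such that, for $2\le d\le N/2$, $0<\varepsilon\le1/N$ and $T\ge(c_0NH/\varepsilon)^{14}$,*
$$E_T(d,\varepsilon)\asymp\frac{\sigma}{1-\gamma}\sqrt{\frac{\varepsilon N}{\min\{d,\sqrt{d\log T}\}}}$$
*up to universal constants. `Witness-Q` attains this rate.*

**Main Takeaway.** The walk typically moves a distance $\sqrt d$ in $d$ steps, but over a long run it occasionally moves $\sqrt{d\log T}$. The attacker must cover these excursions too. For large $d$, the corruption error therefore keeps falling like $(\log T)^{-1/4}$ until $T\approx e^d$.

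## 5 Conclusion and Future Work

We determined exactly how much an attacker gains in the large-sample limit by timing its corruptions. Two gaps remain. First, for general MDPs our finite-time bounds differ by a factor of order $n^2K$ in the sample size, and we do not claim that the transition term is optimal. Second, the estimator attaining the exact constant in Theorem 3 is not efficient, while `Witness-Q` loses universal constants in the error and the budget.

## Appendix A: Useful Facts and Results

**Bernstein's inequality.** Consider independent centered variables, bounded by $B$ in absolute value, with total variance at most $V$. Their sum exceeds $\sqrt{2VL}+2BL/3$ with probability at most $e^{-L}$.

**Visit counts (Paulin, 2015).** Let $S$ count the visits of the stationary chain to $u$ in $T$ consecutive steps. Then
$$\mathbb P(|S-T\lambda(u)|\ge z)\le2\exp\Big(-\frac{z^2/(2\tau)}{8(T+2\tau)\lambda(u)+20z}\Big).$$
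In particular, if $T\ge208\tau L/\lambda_{\min}$, then $S\ge T\lambda(u)/2$ with probability at least $1-2e^{-L}$.

**Empirical distributions.** By Hoeffding's inequality and a union bound over subsets, the empirical law of $m$ i.i.d. states is within $\ell_1$-distance $\sqrt{2(|\mathcal S|+L)/m}$ of the true law with probability at least $1-e^{-L}$.

**Lemma 1 (Lagged Counts).** *Fix $\ell\ge0$, $u,x\in\mathcal X$ and $\phi\in\mathbb R$. Let $\xi_t\in\{0,1\}$ be $\mathcal F_{t-\ell}$-measurable and vanish unless $x_{t-\ell}=u$. Put*
$$A=\sum_{t=0}^{T-1}\xi_t\mathbf 1\{x_t=x\},\qquad B=M^\ell(u,x)\sum_{t=0}^{T-1}\xi_t .$$
*Then $\phi A-(e^\phi-1)B\le\ell L$ with probability at least $1-e^{-L}$.*

*Proof.* If $\ell=0$, then $A=B$ and the claim is trivial. Otherwise, let
$$Z_t=\xi_t\big(\phi\mathbf 1\{x_t=x\}-(e^\phi-1)M^\ell(u,x)\big).$$
The Markov property and $1+z\le e^z$ give $\mathbb E[e^{Z_t}\mid\mathcal F_{t-\ell}]\le1$. Hence $\mathbb E\exp(\sum_{t\equiv i}Z_t)\le1$ for each residue $i$ modulo $\ell$. Hölder's inequality gives $\mathbb E\exp(\ell^{-1}\sum_tZ_t)\le1$. Now apply Markov's inequality. ∎

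## Appendix B: Analysis of the Robust Mean Estimator

**Lemma 2 (Overlap).** *Let $I,I'$ be subsets of a sample of size $m$, of sizes at least $(1-\alpha)m$ and $(1-\alpha')m$. Suppose both have empirical variance at most $\varsigma^2$, and $\bar\alpha:=(\alpha+\alpha')/2<1/2$. Then their means differ by at most $2\varsigma\sqrt{\bar\alpha/(1-2\bar\alpha)}$.*

*Proof.* Let $J=I\cap I'$, so that $|J|\ge(1-2\bar\alpha)m$ and $|I\setminus J|\le\alpha'm$. Apply Cauchy–Schwarz to the covariance of the data with $\mathbf 1_J$ under the uniform law on $I$. This gives
$$|\mathrm{mean}(J)-\mathrm{mean}(I)|\le\varsigma\sqrt{|I\setminus J|/|J|}\le\varsigma\sqrt{\alpha'/(1-2\bar\alpha)}.$$
Add the symmetric bound for $I'$, and use $\sqrt\alpha+\sqrt{\alpha'}\le2\sqrt{\bar\alpha}$. ∎

**Lemma 3 (Clean Core).** *Let $K\ge L$ and $j\ge12K$. Take $j$ i.i.d. samples with mean $R$ and variance at most $\sigma^2$. With probability at least $1-4e^{-L}$, some subset $I$ satisfies*
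$$|I|\ge j-3K,\qquad|\mathrm{mean}(I)-R|\le6\sigma\sqrt{K/j},\qquad\mathrm{var}(I)\le\sigma^2\,\frac{1+3\sqrt{L/K}}{1-3K/j}\le9\sigma^2 .$$

*Proof.* Let $B=\sigma\sqrt{j/K}$, $I=\{i:|r_i-R|\le B\}$ and $W_i=(r_i-R)\mathbf 1\{i\in I\}$. The number of excluded samples is binomial with mean at most $K$. By a Chernoff bound, it exceeds $3K$ with probability at most $e^{-K}$.

We have $|\mathbb EW_i|\le\sigma^2/B$, $\mathbb EW_i^2\le\sigma^2$ and $\mathbb EW_i^4\le B^2\sigma^2$. Three applications of Bernstein's inequality give
$$\Big|\sum_iW_i\Big|\le4\sigma\sqrt{jK},\qquad\sum_iW_i^2\le j\sigma^2\big(1+3\sqrt{L/K}\big).$$
Divide by $|I|\ge j-3K\ge3j/4$. ∎

For the strata of lag $d$, let $c_{ux}$ be the number of attacked samples in stratum $(u,x)$. Define
$$\beta^*(u)=\frac1{m_u}\sum_{t=0}^{T-1}Y_t\mathbf 1\{x_{t-d}=u\},\qquad b^*(u)=5\sqrt{\beta^*(u)} .$$
Since $Y_t$ is also $\mathcal F_{t-\ell}$-measurable for $\ell\le d$, the same definitions and arguments apply to every such lag.

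**Lemma 4 (Good Event).** *Let $T$ be as in Theorem 1. With probability at least $1-\delta/2$, the following hold for the strata of each lag $\ell\le d$ and all $u,x$:*

*(i) $m_u\ge T\lambda(u)/2$ and $T\lambda(u)M^\ell(u,x)\le4(m_{ux}+K)$.*

*(ii) If $m_{ux}>0$ and $b^*(u)+w_{ux}\le1$, then $|\theta_{ux}-R(x)|\le5\sigma(b^*(u)+w_{ux})$.*

*The budget constraint is not needed.*

*Proof.* Let $p=M^\ell(u,x)$. Apply Lemma 1 with $\xi_t=\mathbf 1\{x_{t-\ell}=u\}$ and $\phi=-\log2$, and then with $\xi_t=Y_t\mathbf 1\{x_{t-\ell}=u\}$ and $\phi=\log2$. We obtain
$$pm_u\le2(m_{ux}+K),\qquad c_{ux}\le2\big(p\,m_u\beta^*(u)+K\big)\le4\beta^*(u)m_{ux}+6K .$$
Together with the bound on visit counts, this proves (i).

The event $\{x_{t-\ell}=u,\ x_t=x,\ Y_t=0\}$ lies in $\mathcal F_t$. On it, the conditional law of $r_t$ given $\mathcal F_t$ is the reward law at $x$. By optional skipping, the unattacked rewards in the stratum form an initial segment of an i.i.d. sequence. We apply Lemma 3 to all its initial segments of length $j\in[12K,T]$. All the events used so far fail with total probability at most $8(d+1)n^2Te^{-L}=\delta/2$.

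For (ii), set $\alpha=(c_{ux}+3K)/m_{ux}$. Then
$$\sqrt\alpha\le2\sqrt{\beta^*(u)}+3\sqrt{K/m_{ux}}\le\tfrac25\big(b^*(u)+w_{ux}\big),$$
so $\alpha<1/5$. The number of unattacked samples is therefore $j\ge4m_{ux}/5\ge12K$.

Their clean core has size at least $(1-\alpha)m_{ux}$ and variance at most $9\sigma^2$. Its mean is within $6\sigma\sqrt{5\alpha/12}$ of $R(x)$. The subset chosen by $\mathtt{ROB}$ is at least as large. By Lemma 2, the two means differ by at most $6\sigma\sqrt{5\alpha/3}$. The total error is at most $12\sigma\sqrt\alpha$, which proves (ii). ∎

## Appendix C: Proof of Theorem 1

We work on the event of Lemma 4.

**Step 1: The blame is cheap.** The vector $b^*$ is feasible for (4). Indeed, a constraint is trivial if its right side is at least one. Otherwise, it follows from Lemma 4(ii) and the triangle inequality. Therefore
$$\sum_um_u\hat b(u)^2\le25\varepsilon T,\qquad\sum_um_ub^*(u)^2\le25\varepsilon T. \tag{5}$$

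**Step 2: Every witness bounds the error.** Let $v=|\hat R-R|/25\in[0,\bar R]^{\mathcal X}$. Fix a witness $u$ for $x$, and put $\psi=\hat b(u)+b^*(u)+w_{ux}$.

Suppose first that $\psi<1/3$. Then $h_x\le\psi$, so the projection is applied, with radius at most $10\sigma\psi$. The constraint of (4) for $u$ and $u_x$ has right side at most $2\psi<1$. Hence $|\theta_{u_xx}-\theta_{ux}|\le10\sigma\psi$. Lemma 4(ii) gives $|\theta_{ux}-R(x)|\le5\sigma\psi$. Clipping cannot increase the error, so $v(x)\le\sigma\psi$ and $\kappa(v(x))\le\psi^2$.

If instead $\psi\ge1/3$, then $\kappa(v(x))\le1/2\le5\psi^2$. In both cases,
$$\kappa(v(x))\le15\big(\hat b(u)^2+b^*(u)^2\big)+960K/m_{ux}. \tag{6}$$

**Step 3: The error is feasible in (2).** Let $\beta=\min\{1/2,\ 15(\hat b^2+b^{*2})\}$. By Lemma 4(i) and (5), $\langle\lambda,\beta\rangle\le1500\varepsilon$. By Lemma 4(i) and (6),
$$T\lambda(u)M^d(u,x)\big(\kappa(v(x))-\beta(u)\big)_+\le4(m_{ux}+K)\min\Big\{\frac12,\frac{960K}{m_{ux}}\Big\}\le4000K .$$
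This also holds when $m_{ux}=0$, with the minimum read as $1/2$. Summing over $(u,x)$ and using (1), we obtain
$$\|Q[\hat R]-Q^*\|_\infty\le25\,\omega_d\big(1500\varepsilon,\ 4000n^2K/T\big).$$

**Step 4: The transitions.** The states following successive visits to $x$ are i.i.d. Take a union bound over $x$ and over the number of visits, which is at least $\lambda_{\min}T/2$ by Lemma 4(i) with $\ell=0$. Outside an event of probability $\delta/16$,
$$\max_x\|\hat P(\cdot|x)-P(\cdot|x)\|_1\le2\sqrt{(|\mathcal S|+L)/(\lambda_{\min}T)}.$$
By Bellman contraction, $\|\hat Q-Q[\hat R]\|_\infty$ is at most $\bar RH^2$ times this quantity. This proves (a).

**Step 5: The Huber model.** Treat the coins as part of the seed, so that Lemma 4 applies. Outside an event of probability $\delta/8$, a Chernoff bound gives $\beta^*(u)\le2\varepsilon+2L/m_u$ for all $u$, at lags $0$ and $d$. Thus $b^*(u)\le8\sqrt\varepsilon+w_{ux}$, where $8\sqrt\varepsilon\le1/3$.

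The pooled estimate $\theta_x$ is the lag-$0$ estimate $\theta_{xx}$. Its width satisfies $w_{xx}\le8\sqrt{2K/(\lambda_{\min}T)}\le1/3$. Lemma 4(ii) therefore gives
$$|\theta_x-R(x)|\le40\sigma\sqrt\varepsilon+10\sigma w_{xx}.$$
If $h_x<1/3$, the same lemma at lag $d$ gives $|\theta_{u_xx}-R(x)|\le40\sigma\sqrt\varepsilon+10\sigma h_x$. So $R(x)$ is within $40\sigma\sqrt\varepsilon$ of the projection interval. After projection, the error is at most the larger of this distance and the original error. The displayed bound thus holds for $\hat R(x)$ too.

Finally, with $V^*$ the optimal value function,
$$\|\hat Q-Q^*\|_\infty\le H\big(\|\hat R-R\|_\infty+\|(\hat P-P)V^*\|_\infty\big).$$
By Hoeffding's inequality and the union bound of Step 4, the last norm is at most $2\bar RH\sqrt{L/(\lambda_{\min}T)}$ outside an event of probability $\delta/8$. This proves (b). ∎

## Appendix D: Proof of Theorem 2

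Let $(v,\beta)$ attain $\omega_d(\varepsilon',\eta)$, where $\varepsilon'<\varepsilon$.

**Step 1 (Reward laws).** For each $x$, let $a(x)=v(x)^2/(\sigma^2+v(x)^2)$ and $r^\circ(x)=-\bar R+v(x)$. In instance $\pm$, the reward at $x$ is
$$r^\circ(x)\pm v(x)/a(x)\quad\text{with probability }a(x),\qquad r^\circ(x)\quad\text{otherwise}.$$
If $v(x)=0$, the reward is constant. Otherwise, its variance is $(1-a)v^2/a=\sigma^2$. The two mean vectors are $-\bar R+2v$ and $-\bar R$, and both are admissible. The optimal $Q$-functions differ by $2Q[v]$, whose sup-norm is $2\omega_d(\varepsilon',\eta)$.

**Step 2 (Attack).** Let the seed consist of i.i.d. uniform variables $U_t$ on $[0,1]$, and set $Y_t=\mathbf 1\{U_t<\beta(x_{t-d})\}$. If also $U_t<\kappa(v(x_t))$, the attacker reports the spike of the *other* instance. Otherwise it reports $r_t$.

Given the trajectory, the observations are independent. At time $t$, write $k=\kappa(v(x_t))$, $a=a(x_t)=k/(1-k)$ and $b=\min\{k,\beta(x_{t-d})\}$. The true spike is observed with probability $(1-b)a$, and the false spike with probability $b$. The total variation distance between the two instances at this step is
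$$|(1-b)a-b|=\frac{k-b}{1-k}\le2\big(k-\beta(x_{t-d})\big)_+ .$$
By stationarity and (2), the laws of the full data are within distance $2T\eta$.

**Step 3 (Budget and testing).** Stop the attack just before it exceeds the budget $\varepsilon T$. This gives a $(d,\varepsilon)$-adversary. Let $q_T$ be the probability that stopping occurs. The two data laws are now within distance $2T\eta+2q_T$.

An estimator with error below $\omega_d(\varepsilon',\eta)$ with probability at least $3/4$ in both instances would force this distance to be at least $1/2$. Hence
$$2T\eta+2q_T<\tfrac12\quad\Longrightarrow\quad E_T(d,\varepsilon)\ge\omega_d(\varepsilon',\eta). \tag{7}$$
Markov's inequality gives $q_T\le\varepsilon'/\varepsilon$. Take $\varepsilon'=\varepsilon/8$ and $\eta=1/(16T)$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Continuity.** The function $\omega_d(\cdot)$ is right-continuous by compactness. It is left-continuous on $(0,\infty)$, because scaling down a nonzero $v$ strictly reduces its cost in (3).

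**Lower bound.** Use (7) with $\eta=0$ and any $\varepsilon'<\varepsilon$. The ergodic theorem gives $q_T\to0$. Letting $\varepsilon'\uparrow\varepsilon$, we obtain $\liminf_TE_T\ge\omega_d(\varepsilon)$.

**Upper bound.** Fix $\zeta\in(0,1)$. Call $\theta\in[-\bar R,\bar R]^{\mathcal X}$ *plausible* if there is $\alpha\in[0,1]^{\mathcal X}$ with $\langle\lambda,\alpha\rangle\le\varepsilon+2\zeta$ and the following property. Whenever $u\to x$ and $\alpha(u)<1$, stratum $(u,x)$ has a nonempty subset $I$ with
$$|I|\ge(1-\alpha(u))m_{ux},\qquad|\mathrm{mean}(I)-\theta(x)|\le\zeta,\qquad\mathrm{var}(I)\le(1+\zeta)^2\sigma^2 .$$
Let $\hat Q(x)$ be the midpoint of the largest and smallest values of $Q[\theta](x)$ over plausible $\theta$, or zero if there are none.

*The truth is plausible.* In this paragraph take $L=2\log T$ and $K=\sqrt T$. All statements hold with probability tending to one, uniformly over reward laws and adversaries.

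The ergodic theorem gives $m_u=T\lambda(u)+o(T)$. Lemma 1 with $\phi=\pm T^{-1/2}$ gives $|A-B|\le\sqrt T(dL+1)$. Hence, for every $u\to x$,
$$m_{ux}=T\lambda(u)M^d(u,x)+o(T),\qquad c_{ux}/m_{ux}=\beta^*(u)+o(1).$$
Also $\langle\lambda,\beta^*\rangle\le\varepsilon+o(1)$. Take $\alpha=\min\{1,\beta^*+\zeta\}$. If $u\to x$ and $\alpha(u)<1$, the stratum contains $\Omega(T)$ unattacked samples. Apply Lemma 3 to all initial segments, as in Lemma 4. The clean core omits only $o(T)$ of these samples, has mean $R(x)+o(1)$, and has variance at most $\sigma^2+o(1)$. So $R$ is plausible.

*Plausible vectors are close.* Let $\theta,\theta'$ be plausible, with rates $\alpha,\alpha'$. Put
$$\beta=\min\Big\{\frac12,\frac{\alpha+\alpha'}2\Big\},\qquad v=\frac{(|\theta-\theta'|-2\zeta)_+}{2(1+\zeta)}\in[0,\bar R]^{\mathcal X}.$$
Suppose $u\to x$. If $\beta(u)<1/2$, Lemma 2 gives $v(x)\le\sigma\sqrt{\beta(u)/(1-2\beta(u))}$, which is equivalent to $\kappa(v(x))\le\beta(u)$. If $\beta(u)=1/2$, the latter inequality is trivial. Thus $\|v\|_Q\le\omega_d(\varepsilon+2\zeta)$.

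By (1), each coordinate of $Q[\theta]$ varies by at most $2(1+\zeta)\omega_d(\varepsilon+2\zeta)+2\zeta H$ over the plausible set. When $R$ is plausible, the midpoint errs by at most half of this. Letting $T\to\infty$ and then $\zeta\to0$ proves Theorem 3. ∎

**Proof of Corollary 1.** For $v\ge0$, let
$$g(v)=\sum_u\lambda(u)\max_{x:\,u\to x}v(x)^2=\max_{\nu\in\mathcal N_d}\langle\nu,v^2\rangle .$$
Note that $g(v)\ge\lambda_d\|v\|_\infty^2$. The set $\mathcal N_d$ is compact and convex. By homogeneity and Sion's minimax theorem,
$$\max_{g(v)\le1}\langle\rho,v\rangle^2=\sup_{v\ge0}\ \min_{\nu\in\mathcal N_d}\big[2\langle\rho,v\rangle-\langle\nu,v^2\rangle\big]=\min_{\nu\in\mathcal N_d}\sum_x\frac{\rho(x)^2}{\nu(x)} .$$
Consequently,
$$\max_{g(v)\le1}\|v\|_Q=H\sqrt{C_d}. \tag{8}$$
Taking $v\equiv1$ gives $C_d\ge1$, and the lower bound on $g$ gives $C_d\le1/\lambda_d$. Since $\lambda\Pi=\lambda(M\Pi)$, we have $\mathcal N_d\subseteq\mathcal N_{d+1}$, which gives monotonicity.

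(i) Suppose $g(v)\le\varepsilon\sigma^2$. Then $v\le\sigma\le\bar R$ and $\kappa(v)\le v^2/\sigma^2$, so $v$ is feasible in (3). Conversely, a feasible $v$ has $\kappa(v(x))\le\varepsilon/\lambda_d$ for all $x$. Since $v^2=\sigma^2\kappa/(1-2\kappa)$, it satisfies $g(v)\le\varepsilon\sigma^2/(1-2\varepsilon/\lambda_d)$. Both bounds now follow from (8).

(ii) Take $v=\bar R$ at a pair attaining $\lambda_d$, and $v=0$ elsewhere.

(iii) The constraint in (3) becomes $\kappa(\|v\|_\infty)\le\varepsilon$, which gives the formula. The attack of Appendix D with $\beta\equiv\varepsilon$ and no stopping is a Huber attack, so the lower bound holds in the Huber model. For the upper bound, Huber coins respect any budget larger than $\varepsilon$ with probability tending to one, and $\omega_d$ is continuous. ∎

## Appendix F: Proof of Theorem 4

(a) Lemma 4 remains valid with the larger $L$ and $K$. By the argument of Step 1 in Appendix C, the true values $b^*(\ell,u)$, $\ell\le d$, solve the system with $k=d$. The selected $k$ is therefore at least $d$. Hence the witnesses of lag $d$ appear in the constraints, and their blames satisfy (5). Steps 2–4 apply unchanged to these witnesses, since they never use the lag of $u_x$.

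(b) Take states $\{0,1\}$ and one action. Let $q=\varepsilon/2$ and $\alpha=\min\{\varepsilon/2,1-\gamma\}$. Set $M(1,0)=\alpha$ and $M(0,1)=\alpha q/(1-q)$, so that $\lambda(1)=q$. Let $\varepsilon'=2q\alpha$. The matrix $M$ is positive and $\varepsilon'/\lambda_0=2\alpha\le\varepsilon$. Corollary 1 therefore bounds both floors by $2\sigma H\sqrt\varepsilon$.

Consider two scenarios with deterministic rewards.

- The rewards are $R=(0,\sigma)$. A lag-$1$ attacker reports $0$ whenever $x_{t-1}=1$.
- The rewards are $R=(0,0)$. A lag-$0$ attacker reports $\sigma$ whenever $(x_{t-1},x_t)=(0,1)$.

Each attacker stops if its budget runs out. Their long-run attack rates are $\varepsilon/2$ and $\varepsilon'/2$, so this has probability $o(1)$. Otherwise, both scenarios produce $y_t=\sigma\mathbf 1\{x_{t-1}=0,\ x_t=1\}$. The two values of $Q^*(1)$ differ by at least $\sigma/(1-\gamma(1-\alpha))\ge\sigma H/2$. ∎

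## Appendix G: Proof of Theorem 5

Below, $c$ and $C$ denote positive universal constants. Let $\ell=d-1$ and $r=\min\{d,\sqrt{d\log T}\}$. Let $Z$ be a sum of $\ell$ independent uniform elements of $\{-1,0,1\}$. The law $\lambda$ is uniform, and
$$M^d\big((s,a),(s',a')\big)=\tfrac13\,\mathbb P(s+a+Z\equiv s'\bmod N).$$
For an integer $0\le j\le\ell$, let $B_j(s')$ be the set of pairs $(s,a)$ with $s+a$ within distance $j$ of $s'$. Its stationary mass is $(2j+1)/N$.

**Lower bound.** Let
$$j_1=\min\big\{\ell,\lceil\sqrt{2\ell\log(32T)}\rceil\big\}\le Cr,\qquad k=\frac{\varepsilon N}{8(2j_1+1)} .$$
Set $\beta=k$ on $B_{j_1}(0)$ and $v=\sigma\sqrt k$ at the pair $(0,0)$, with both zero elsewhere. Then $\langle\lambda,\beta\rangle=\varepsilon/8$ and $\kappa(v)\le k$. The leakage in (2) is at most $\mathbb P(|Z|>j_1)$, which is at most $1/(16T)$ by Hoeffding's inequality. A policy can remain at $(0,0)$ forever, so Theorem 2 gives $E_T\ge\sigma H\sqrt k$.

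**Upper bound.** For $0\le j\le\ell$, consider paths with $\lfloor(\ell-j)/3\rfloor$ steps equal to $-1$, and exactly $j$ more steps than that equal to $+1$. Each of the three step counts is within $j+2$ of $\ell/3$. By the method of types, these paths have total probability at least $(\ell+1)^{-3}e^{-\ell\,\mathrm{KL}}$. Here $\mathrm{KL}$ is the divergence of their step frequencies from the uniform law, and $\mathrm{KL}\le\chi^2\le9(j+2)^2/\ell^2$. Hence
$$\mathbb P(Z=j)=\mathbb P(Z=-j)\ge c\,d^{-3}e^{-18j^2/\ell}.$$

Let $j_2=\lfloor\min\{\ell,\sqrt{\ell\log T}/6\}\rfloor$, so that $2j_2+1\ge cr$. For $x=(s',a')$ and $u\in B_{j_2}(s')$, we get $M^d(u,x)\ge p:=cN^{-3}T^{-1/2}$.

Apply Theorem 1(a) with $\delta=1/4$. Its sample-size condition holds because $\tau=O(N^2)$. Its leakage parameter is $\eta\le CN^3(\log T)/T$, so $\eta/p\le\varepsilon$ if $c_0$ is large enough. For any $(v,\beta)$ feasible for $\omega_d(1500\varepsilon,\eta)$, summing over $u\in B_{j_2}(s')$ gives
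$$\frac{2j_2+1}N\,\kappa(v(x))\le\langle\lambda,\beta\rangle+\frac\eta p\le1501\,\varepsilon .$$
Since $v\le\sigma$, we have $v^2\le3\sigma^2\kappa(v)$. Thus $\|v\|_Q\le H\|v\|_\infty\le C\sigma H\sqrt{\varepsilon N/r}$. The transition term is at most $\sigma H\sqrt\varepsilon$ for the stated $T$, and it is absorbed because $r\le N$. ∎
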